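# The Trade-off Between Sum and Median Distortion in Randomized Social Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mechanisms that see only the agents' rankings and must do well on both total cost and median cost in an unknown metric space. Randomization is known to lower the best median distortion from 5 to 4, and finite median distortion is known to force sum distortion at least 3. We show that 3 and 4 cannot be attained together. With the worst case taken over all numbers of agents and alternatives, the sum distortion $s$ and median distortion $\mu$ of every randomized mechanism satisfy $3s+11\mu\ge 54$. Sum distortion 3 therefore forces median distortion at least $45/11\approx 4.09$. This is close to the truth: we give a polynomial-time mechanism with sum distortion 3 and median distortion at most $4.2$, improving on the previous bound of 5. Finally, we show that a mechanism using only pairwise vote counts can combine finite median distortion with sum distortion $3+\epsilon$ for any $\epsilon>0$, but not with sum distortion 3.

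## 1 Introduction

In social choice with metric preferences, agents and alternatives are points of a metric space, and an agent's cost for an alternative is her distance to it. A mechanism sees only how each agent ranks the alternatives. Its *distortion* is the worst-case ratio between the expected social cost of its choice and the smallest social cost of any alternative.

Anshelevich and Postl [1] examined randomized mechanisms under two notions of social cost, and used a different mechanism for each. For the sum of the agents' costs, randomized dictatorship has distortion at most 3, but its median distortion is unbounded. For the median cost, their Uncovered Set Min-Cover mechanism has distortion at most 4. Each objective is now well understood by itself. The best sum distortion lies between 2.1126 and 2.1248 [4, 5], and the median bound of 4 is optimal [11].

A designer may well care about both objectives. For deterministic mechanisms this causes no conflict, since Plurality Veto attains the optimal bounds of 3 for the sum and 5 for the median [12, 13]. For randomized mechanisms, sum distortion below 3 makes the median distortion infinite [11]. The natural target is thus one mechanism with both guarantees of [1], namely 3 for the sum and 4 for the median. We show that this target is unattainable, and that it can be approached quite closely.

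### 1.1 Our Contributions

Write $s$ and $\mu$ for the sum and median distortion of a mechanism. Table 1 summarizes the results.

| Mechanisms | Requirement | Quantity minimized | Previously known | This paper |
|---|---|---|---|---|
| All | $s\le3$ | $\mu$ | between 4 and 5 | between $45/11$ and $21/5$ |
| All | $\mu\le4$ | $s$ | between 3 and 4 | at least $10/3$ |
| Pairwise | $s\le3$ | $\mu$ | at least 4 | infinite |
| Pairwise | $s\le3+\epsilon$, as $\epsilon\to0$ | $\mu$ | at least 4 | $\Omega\big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\big)$ and $O(1/\epsilon)$ |

*Table 1: Bounds for randomized mechanisms, with no limit on the numbers of agents and alternatives.*

Our main lower bound is $3s+11\mu\ge54$ (Theorem 5). It uses an electorate with two large, equal blocs and a small group of swing agents. The blocs determine the total costs, while the swing agents determine which coalitions are majorities. The same example shows that a mechanism with $\mu<13/3$ must sometimes select alternatives whose total cost is arbitrarily close to 5 times the optimum, or worse (Theorem 6). Uncovered Set Min-Cover never exceeds this factor of 5, so it is optimal in that respect.

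We then give a mechanism, *Contested Dictatorship*, with $s=3$ and $\mu\le21/5$ (Theorem 8). Randomization can improve the median distortion by one unit in all. Our two bounds show that between $4/5$ and $10/11$ of that unit is available without giving up the deterministic guarantee for the sum.

Finally, we consider *pairwise* mechanisms, which see only how many agents prefer each alternative to each other one. They include Uncovered Set Min-Cover and maximal lotteries. In this class, sum distortion 3 is attainable but forces infinite median distortion (Theorem 9), whereas any larger bound on the sum allows finite median distortion (Theorem 10).

### 1.2 Related Work

Metric distortion was introduced for both objectives by Anshelevich et al. [2], who proved the deterministic lower bounds of 3 and 5. Gkatzelis, Halpern and Shah [9] were the first to attain 3 deterministically. Anshelevich and Zhu [3] study both objectives when the positions of the alternatives are known.

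The closest work is that of Kizilkaya, Kalayci, Kempe and Micha [11]. Using cyclic profiles, they raise the randomized median lower bound of [1] from 3 to 4. They also observe that $s<3$ implies $\mu=\infty$, and show that Uncovered Set Min-Cover has sum distortion at most 4. Frank and Lederer [8] had proved the latter bound for the closely related C1 maximal lotteries. The known pairs $(s,\mu)$ were therefore $(3,5)$, $(4,4)$ and their mixtures, and to our knowledge nothing excluded $(3,4)$. Among pairwise mechanisms the best sum distortion is 3, attained by maximal lotteries [6, 10].

Several of our tools come from earlier work. The metrics in our lower bounds are a form of the biased metrics of Charikar and Ramakrishnan [5]. Our swing agents have cyclic preferences as in [11], and Section 4 uses cancelling pairs of agents in the manner of McGarvey [14]. Random dictatorship on a variant of the uncovered set appears in the RaDiUS rule of Charikar et al. [6], and majority contests between randomly drawn representatives were studied by Cheng, Dughmi and Kempe [7].

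## 2 Preliminaries

**Preferences and Mechanisms.** There is a set $N$ of $n$ agents and a finite set $M$ of alternatives. A profile $\sigma$ gives each agent $i$ a strict ranking $\succ_i$ of $M$. We write $W\succeq_i Z$ if $W\succ_i Z$ or $W=Z$. As in [1], $WZ$ is the set of agents who prefer $W$ to $Z$, and $W^*$ is the set of agents who rank $W$ first. We say that $W$ *defeats* $Z$ if $|WZ|>n/2$. No alternative defeats itself.

A mechanism maps each profile to a probability distribution $p$ on $M$. For $A\subseteq M$, $p(A)$ is the total probability of $A$. A mechanism is *pairwise* if its output depends only on $n$ and the numbers $|WZ|$.

**Costs and Distortion.** A pseudo-metric $d$ on $N\cup M$ is *consistent* with $\sigma$ if $W\succ_i Z$ implies $d(i,W)\le d(i,Z)$. Let $\mathrm{SC}(W)=\sum_i d(i,W)$, and let $\mathrm{med}(W)$ be the $(\lfloor n/2\rfloor+1)$-th smallest of the costs $d(i,W)$. Our lower bounds all use odd $n$.

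The *sum distortion* of a mechanism is the least $s\in[1,\infty]$ such that
$$\mathbb E_{W\sim p}[\mathrm{SC}(W)]\le s\cdot\min_X\mathrm{SC}(X)$$
for all profiles, of any size, and all consistent metrics. The *median distortion* $\mu$ is defined in the same way using $\mathrm{med}$.

**Example.** The following observation is from [11]. Suppose there are two alternatives, and a bare majority prefers $W$ to $X$. That majority might be located at $W$, making $\mathrm{med}(W)=0$. A mechanism with finite $\mu$ must therefore select $W$ with probability 1. But the majority might instead be halfway between the alternatives, with the minority at $X$. Then $\mathrm{SC}(W)/\mathrm{SC}(X)$ tends to 3 as $n$ grows. Hence finite $\mu$ implies $s\ge3$.

**Basic Inequalities.** Our upper bounds rest on the following standard consequences of the triangle inequality.

**Lemma 1.** *Fix a consistent metric and an alternative $X$. Put $c_i=d(i,X)$, $r=\mathrm{med}(X)$ and $e(V)=(\mathrm{SC}(V)-\mathrm{SC}(X))/n$. For all alternatives $V$ and $Z$:*

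*(a) $e(V)\le d(V,X)$ and $\mathrm{med}(V)\le r+d(V,X)$.*

*(b) If $V\succeq_i Z$, then $d(V,X)\le2c_i+d(Z,X)$.*

*(c) If $Z$ does not defeat $V$, then $2e(V)\le d(V,X)+d(Z,X)$.*

*(d) If $Z$ does not defeat $V$, then $d(V,X)\le2r+d(Z,X)$.*

*Proof.* Every agent has $d(i,V)\le c_i+d(V,X)$, which gives (a). If $V\succeq_i Z$, then also $d(i,V)\le d(i,Z)\le c_i+d(Z,X)$, which gives (b).

If $Z$ does not defeat $V$, then at least half of the agents have $V\succeq_i Z$. For these agents $d(i,V)-c_i\le\min\{d(V,X),d(Z,X)\}$, and for the others $d(i,V)-c_i\le d(V,X)$. Averaging gives (c). More than half of the agents have $c_i\le r$, so one of them has $V\succeq_i Z$, and (d) follows from (b). ∎

## 3 General Mechanisms

### 3.1 The Lower Bound

We first describe the metrics that we use. The next lemma is the construction of [5], with a proof included for completeness.

**Lemma 2.** *Let $x_W\ge0$ for $W\in M$ and $c_i\ge0$ for $i\in N$. Suppose that $x_W-x_Z\le2c_i$ whenever $W\succ_i Z$. Then the costs*
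$$d(i,W)=c_i+\min\{x_Z: W\succeq_i Z\}$$
*extend to a consistent pseudo-metric.*

*Proof.* The costs are nondecreasing along each ranking. For all agents $i,j$ and alternatives $W,Z$, we have $d(i,Z)\ge c_i$, $d(j,Z)\ge c_j$ and $d(j,W)\ge x_W-c_j$. Therefore
$$d(i,W)\le c_i+x_W\le d(i,Z)+d(j,Z)+d(j,W).$$
In the complete bipartite graph on $N\cup M$ with these edge lengths, any three consecutive edges of a path can thus be replaced by one edge without lengthening the path. So the shortest-path distances agree with the given costs. ∎

We need one special case for each objective.

**Lemma 3.** *Suppose a mechanism with sum distortion $s$ returns $p$ on a profile. Then every alternative $X$ with $|X^*|<n$ satisfies*
$$s\ \ge\ 1+\frac{2\sum_{W\ne X}p(W)\,|XW|}{n-|X^*|}.$$

*Proof.* Apply Lemma 2 with $x_X=0$ and $x_W=2$ for $W\ne X$. Take $c_i=0$ for $i\in X^*$ and $c_i=1$ otherwise. Then $\mathrm{SC}(X)=n-|X^*|$, and $\mathrm{SC}(W)=\mathrm{SC}(X)+2|XW|$ for $W\neq X$. ∎

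A *labeling* is a map $\ell:M\to\{0,1,2,\dots\}$ that takes the value 0. An agent is *compatible* with $\ell$ if $W\succ_i Z$ implies $\ell(W)\le\ell(Z)+1$. She is a *witness* for $\ell$ if she ranks the alternatives in nondecreasing order of label. Every witness is compatible.

**Lemma 4.** *Suppose a mechanism with median distortion $\mu$ returns $p$ on a profile. If more than half of the agents are compatible with a labeling $\ell$, and some agent is a witness for $\ell$, then*
$$\mu\ \ge\ 1+2\sum_W p(W)\,\ell(W).$$

*Proof.* Choose a set $S$ of exactly $\lfloor n/2\rfloor+1$ compatible agents that includes a witness. Apply Lemma 2 with $x=2\ell$. Take $c_i=1$ for $i\in S$ and $c_i=1+2\max\ell$ otherwise.

Each agent in $S$ has cost at most $1+2\ell(W)$ for $W$, with equality for the witness. Each agent outside $S$ has at least this cost. Thus $\mathrm{med}(W)=1+2\ell(W)$ for all $W$, and the optimal median is 1. ∎

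We can now prove the main lower bound.

**Theorem 5.** *Every randomized mechanism satisfies $3s+11\mu\ge54$. In particular, $s\le3$ implies $\mu\ge45/11$, and $\mu\le4$ implies $s\ge10/3$.*

*Proof.* Assume that $s$ and $\mu$ are finite, and fix positive integers $k$ and $h$.

*The alternatives.* There are two special alternatives $X$ and $Y$, and four groups $A,B,C,D$ of $k$ alternatives each. Write $A=\{A_1,\dots,A_k\}$, $A_{>t}=\{A_u:u>t\}$ and $A_{<t}=\{A_u:u<t\}$, and likewise for the other groups. Arrange the groups around a circle in the order
$$A_1,\dots,A_k,\ B_1,\dots,B_k,\ C_1,\dots,C_k,\ D_1,\dots,D_k.$$

*The labelings.* We define $4k$ labelings, one *centered* at each alternative on the circle. The center has label 0. Labels 2 and 3 are assigned as below, and all remaining alternatives have label 1.

| Center | Label 2 | Label 3 |
|---|---|---|
| $A_t$ | $A_{>t}\cup B\cup C\cup\{Y\}$ | none |
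| $B_t$ | $B_{>t}\cup C\cup D_{<t}\cup\{Y\}$ | none |
| $C_t$ | $C_{>t}\cup D\cup\{Y\}$ | none |
| $D_t$ | $D_{>t}\cup A\cup B_{<t}$ | $X$ |

An agent is compatible with one of these labelings exactly when she ranks the center above every alternative of label 2, and ranks any alternative of label 3 below all those of label 0 or 1.

*The agents.* There are four kinds of agents. Both blocs rank each group in order of increasing index.

- Bloc I has $h$ agents with ranking $X\succ A\succ B\succ C\succ Y\succ D$.
- Bloc II has $h$ agents with ranking $Y\succ D\succ B\succ C\succ X\succ A$.
- For each of the $2k+1$ starting points $A_1,B_1,\dots,B_k,D_1,\dots,D_k$, there are $4k+1$ swing agents. They rank the circle in order from that starting point, then $Y$, and then $X$.
- For each of the $4k$ labelings, there is one additional agent who is a witness for it.

*Every labeling has a compatible majority.* Bloc I is compatible with the labelings centered in $A\cup B\cup C$. Bloc II is compatible with those centered in $D$: it ranks $D_t$ above everything of label 2, and it ranks $X$ above only the members of $A$, which have label 2.

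In each labeling, the circle alternatives of label 2 form an arc that immediately follows the center. A swing agent whose starting point is outside this arc is compatible. In the four rows of the table, the arc contains $k$, $k-1$, $k$ and $k$ starting points, respectively. So compatible swing agents outnumber incompatible ones by at least $4k+1$, which exceeds the number of additional agents. Lemma 4 therefore applies to every labeling.

*Constraints from the median.* Let $p$ be the output on this profile, and put $v=(\mu-3)/2$. By Lemma 4, each of our labelings satisfies
$$\sum_W p(W)\,(\ell(W)-1)\le v.\tag{1}$$
Using centers in $A$ and in $C$ that have probability at most $1/k$, we obtain
$$p(Y)+p(B)+p(C)\le v+\tfrac1k,\tag{2}$$
$$p(Y)+p(D)\le v+\tfrac1k.\tag{3}$$

Next choose $t$ with $p(B_t)+p(D_t)\le1/k$, and add the instances of (1) centered at $B_t$ and $D_t$. In the sum, $X$ has coefficient 2, the two centers have coefficient $-1$, and every other alternative has coefficient 1. Hence
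$$1+p(X)\le2v+\tfrac2k.\tag{4}$$

Add twice (2), once (3) and four times (4), and substitute $p(B)+p(C)=1-p(X)-p(Y)-p(A)-p(D)$. This gives
$$6-2\big(p(A)-p(X)\big)-\big(p(D)-p(Y)\big)\ \le\ 11v+\tfrac{11}k.\tag{5}$$

*Constraints from the sum.* Let $h\to\infty$ with $k$ fixed. Then $|X^*|/n\to1/2$. The fraction $|XW|/n$ tends to 1 for $W\in A$ and to $1/2$ for every other $W\ne X$. The same statements hold with $Y$ and $D$ in place of $X$ and $A$. Lemma 3 gives
$$s\ge3+2\big(p(A)-p(X)\big)-o(1),\qquad s\ge3+2\big(p(D)-p(Y)\big)-o(1),$$
where the error terms are uniform in $p$.

Substitute these bounds into (5). Letting $h\to\infty$ and then $k\to\infty$ yields
$$6-\tfrac32(s-3)\le\tfrac{11}2(\mu-3),$$
which is $3s+11\mu\ge54$. ∎

The same profile restricts the individual outcomes of a mechanism. Every member of the uncovered set has total cost at most 5 times the optimum [2], so the same is true of every outcome of Uncovered Set Min-Cover. The next theorem shows that no mechanism with median distortion 4 has a better guarantee of this kind.

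**Theorem 6.** *Let $\rho<5$. Suppose that, for every profile and consistent metric, every alternative that a mechanism selects with positive probability has total cost at most $\rho$ times the optimum. Then $\mu\ge13/3$.*

*Proof.* Use the profile above with $k=1$ and $h$ large. In the metrics of Lemma 3 for $X$ and for $Y$, respectively, the ratios $\mathrm{SC}(A_1)/\mathrm{SC}(X)$ and $\mathrm{SC}(D_1)/\mathrm{SC}(Y)$ tend to 5. Thus $p(A_1)=p(D_1)=0$.

Inequality (1) centered at $A_1$ now reads $1-p(X)\le v$. Centered at $D_1$, it reads $2p(X)\le v$. Together these give $v\ge2/3$, so $\mu\ge13/3$. ∎

### 3.2 A Nearly Optimal Mechanism

Randomized dictatorship fails for the median because the dictator's favorite may be very far from a tightly clustered majority. Our first step is to identify alternatives that are safe from this problem. For alternatives $Y$ and $Z$, define
$$T(Y,Z)=\{i\in N:\text{ every }V\text{ with }V\succeq_i Y\text{ defeats }Z\}.$$
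We say that $Y$ *strongly covers* $Z$ if $|T(Y,Z)|>n/2$. Let $K$ be the set of alternatives that are not strongly covered.

**Lemma 7.** *The set $K$ is nonempty, and every alternative outside $K$ is strongly covered by a member of $K$.*

*Proof.* Since $M$ is finite, it suffices to show that strong covering is irreflexive and transitive. It is irreflexive because no alternative defeats itself.

Suppose $Y'$ strongly covers $Y$, and $Y$ strongly covers $Z$. Take $i\in T(Y',Y)$ and $V\succeq_i Y'$. Then $V$ defeats $Y$, so some agent of the majority $T(Y,Z)$ ranks $V$ above $Y$. It follows that $V$ defeats $Z$. Thus $T(Y',Y)\subseteq T(Y',Z)$, and $Y'$ strongly covers $Z$. ∎

Let $F_i$ be agent $i$'s favorite alternative in $M$, and let $W_i$ be her favorite in $K$. Restricting a dictator to $K$ can increase the total cost, so we sometimes allow her to choose $F_i$. Her *personal lottery* is defined as follows.

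- If $F_i$ defeats $W_i$, it selects each of $F_i$ and $W_i$ with probability $1/2$.
- Otherwise, it selects $W_i$.

Allowing $F_i$ does some harm to the median, which we reduce by letting a second agent contest the choice. We say that $i$ *overrules* $j$ if every $V$ with $V\succeq_i W_i$ defeats $F_j$. This implies that $F_i$ defeats $F_j$, so two agents cannot overrule each other.

> **Algorithm 1: Contested Dictatorship**
>
> **Input:** A profile $\sigma$. **Output:** A random alternative.
>
> 1. Compute $K$, and draw agents $i$ and $j$ independently and uniformly at random.
> 2. If one of them overrules the other, then with probability $2/5$ return the overruling agent's favorite in $K$.
> 3. If nothing has been returned, choose $i$ or $j$ by a fair coin, and return a draw from that agent's personal lottery.

Each set $T(Y,Z)$ can be read off from the rankings and the pairwise defeats, so the mechanism runs in polynomial time.

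**Theorem 8.** *Contested Dictatorship has sum distortion at most 3 and median distortion at most $21/5$.*

*Proof.* We treat the two objectives separately.

**The sum.** Let $X$ minimize total cost, and use the notation $c_i$ and $e(\cdot)$ of Lemma 1. Put $\Delta=\min_{W\in K}d(W,X)$. By Lemma 1(b), every agent satisfies
$$d(F_i,X)\le2c_i,\qquad d(W_i,X)\le2c_i+\Delta.\tag{6}$$

If $X\in K$, then $\Delta=0$, and we let $T=\emptyset$. Otherwise, choose $Y\in K$ that strongly covers $X$, and let $T=T(Y,X)$.

Consider $i\in T$. Since $W_i\succeq_i Y$, every $V\succeq_i W_i$ defeats $X$. In particular $X$ is not such a $V$, so $W_i\succ_i X$. Parts (b) and (c) of Lemma 1 now give
$$\Delta\le d(W_i,X)\le2c_i,\qquad e(W_i)\le c_i,\qquad e(F_i)\le c_i\qquad\text{for }i\in T.\tag{7}$$

Give each agent a budget
$$\beta_i=\begin{cases}2c_i-\Delta/2&\text{if }i\in T,\\ 2c_i+\Delta/2&\text{if }i\notin T.\end{cases}$$
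Either $\Delta=0$ or $|T|>n/2$, so $\sum_i\beta_i\le2\,\mathrm{SC}(X)$. By (7), every budget is at least $\Delta/2$.

We first claim that the expected value of $e$ under $i$'s personal lottery is at most $\beta_i$. For $i\in T$, (7) bounds it by $c_i\le\beta_i$. For $i\notin T$, it is at most
$$\tfrac12\big(d(F_i,X)+d(W_i,X)\big).$$
This follows from Lemma 1(a) if $F_i$ defeats $W_i$, and from Lemma 1(c) if it does not. By (6), the displayed quantity is at most $\beta_i$.

We next claim that $2e(W_i)\le\beta_i+\beta_j$ whenever $i$ overrules $j$. Here $W_i$ defeats $F_j$, so Lemma 1(c) and (6) give
$$2e(W_i)\le d(W_i,X)+2c_j.\tag{8}$$
There are three cases.

- Suppose $i\in T$. By (7), $2e(W_i)\le2c_i=\beta_i+\Delta/2\le\beta_i+\beta_j$.
- Suppose $i\notin T$ and $j\notin T$. By (6) and (8), $2e(W_i)\le2c_i+2c_j+\Delta=\beta_i+\beta_j$.
- Suppose $i\notin T$ and $j\in T$. Then $F_j$ defeats $X$, while every $V\succeq_i W_i$ defeats $F_j$. Hence $W_i\succ_i X$, and so $d(W_i,X)\le2c_i$. By (8), $2e(W_i)\le2c_i+2c_j=\beta_i+\beta_j$.

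By the two claims, the expected value of $e$ given the drawn pair $(i,j)$ is at most $(\beta_i+\beta_j)/2$. Averaging over pairs bounds it by $2\,\mathrm{SC}(X)/n$. The expected total cost is therefore at most $3\,\mathrm{SC}(X)$.

**The median.** Now let $X$ minimize median cost. Put $r=\mathrm{med}(X)$ and $S=\{i:d(i,X)\le r\}$, so that $|S|>n/2$. Lemma 1(d) implies that
$$\text{if }d(V,X)\le2r\text{ and }d(Z,X)>4r,\text{ then }V\text{ defeats }Z.\tag{9}$$

For $i\in S$, Lemma 1(b) places every $V\succeq_i X$ within $2r$ of $X$. So if $d(Z,X)>4r$, then $S\subseteq T(X,Z)$ by (9), and $Z\notin K$. Thus all of $K$ lies within $4r$ of $X$. A personal lottery selects $F_i\notin K$ only when $F_i$ defeats $W_i$, and in that case $d(F_i,X)\le6r$ by Lemma 1(d).

Divide the agents into three types.

- Agent $i$ is *near* if every $V\succeq_i W_i$ is within $2r$ of $X$.
- She is *far* if $d(F_i,X)>4r$.
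- She is *middle* otherwise.

More than half of the agents are near. If $X\in K$, then $W_i\succeq_i X$ for all $i$, so every agent in $S$ is near. If $X\notin K$, choose $Y\in K$ that strongly covers $X$. For $i\in T(Y,X)$, every $V\succeq_i W_i$ defeats $X$, so $i$ is near by Lemma 1(d).

Under a personal lottery, the expected distance to $X$ is at most $2r$ for a near agent, $4r$ for a middle agent, and $5r$ for a far agent. An alternative returned in Step 2 is within $4r$ of $X$, and within $2r$ if the overruling agent is near. By (9), every near agent overrules every far agent. Given the types of the drawn pair, the expected distance from the outcome to $X$ is therefore at most $r$ times the following entry.

| | near | middle | far |
|---|---|---|---|
| **near** | $2$ | $17/5$ | $29/10$ |
| **middle** | $17/5$ | $4$ | $9/2$ |
| **far** | $29/10$ | $9/2$ | $5$ |

Here $\frac{17}5=\frac25\cdot4+\frac35\cdot3$ and $\frac{29}{10}=\frac25\cdot2+\frac35\cdot\frac72$. Each of the other entries is the bound for Step 3, which is at least the bound for Step 2.

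Let $\gamma_1,\gamma_2,\gamma_3$ be the fractions of near, middle and far agents. The average of the table under these weights is
$$2+\gamma_2\left(2+\tfrac45\gamma_1\right)+\gamma_3\left(3-\tfrac65\gamma_1\right)\ \le\ 2+(1-\gamma_1)\left(2+\tfrac45\gamma_1\right)\ \le\ \tfrac{16}5,$$
where both inequalities use $\gamma_1\ge1/2$. By Lemma 1(a), the expected median cost is at most $r+\frac{16}5r=\frac{21}5r$. ∎

Uncovered Set Min-Cover has distortion at most 4 for both objectives [1, 11]. Randomizing between it and Contested Dictatorship therefore achieves every pair of guarantees on the segment $s+5\mu=24$ with $3\le s\le4$.

## 4 Pairwise Mechanisms

Contested Dictatorship consults individual rankings. Pairwise counts alone suffice for sum distortion 3 [6], and they also suffice for median distortion 4 [1]. One might therefore expect a pairwise analogue of Theorem 8. We show that there is none, even if $21/5$ is replaced by any other constant.

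**Theorem 9.** *Let $H$ be a positive integer. A pairwise mechanism with sum distortion at most $3+\epsilon$, where $0\le\epsilon\le\frac12(10H)^{-H}$, has median distortion at least $H+1$. Consequently, its median distortion is infinite if $\epsilon=0$, and is $\Omega\big(\log(1/\epsilon)/\log\log(1/\epsilon)\big)$ as $\epsilon\to0$.*

*Proof.* We construct several profiles with the same pairwise counts. In one of them, the median cost grows along a chain of layers. The others force the mechanism to the end of the chain.

Put $q=10H$ and $w_t=q^{H+1-t}$ for $1\le t\le H+1$. Let $P=w_1+\dots+w_H$. Then $P\le2q^H$, so $\epsilon P\le1$. The alternatives form layers $L_0,\dots,L_H$, each of size $P$. Fix a ranking $\pi$ that lists the layers in this order.

For $1\le u\le H$, a *pair of type $u$* is a pair of agents who both prefer all of $L_u$ to all of $L_{u-1}$, and who disagree on every other comparison. Consider profiles with $n=2P+1$ agents, made up of one agent with ranking $\pi$ and $w_u$ pairs of each type $u$. All such profiles have the same pairwise counts, so the mechanism returns the same distribution $p$ on all of them.

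*A profile for the median.* Form each pair of type $u$ from two rankings: $\pi$ with the blocks $L_{u-1}$ and $L_u$ exchanged, and the reverse of $\pi$. Give label $t$ to every member of $L_t$. The first agent of each pair is compatible with this labeling, and the agent with ranking $\pi$ is a witness. These $P+1$ agents are a majority, so Lemma 4 gives
$$\mu\ge1+2H\,p(L_H).\tag{10}$$

*Profiles for the sum.* Fix $1\le t\le H$, and choose $X\in L_t$ with $p(X)\le1/P$. For $u\ne t+1$ we have $X\notin L_{u-1}$. So there is a ranking that starts with $X$ and lists $L_u$ as a block immediately followed by the block $L_{u-1}$. Reversing this ranking and then exchanging the two blocks gives a partner with which it forms a pair of type $u$. Use such pairs for all types other than $t+1$.

In the resulting profile,
$$0<n-|X^*|\le P+1+w_{t+1}\le P+2w_{t+1}.$$
Also, $|XW|\ge P-w_{t+1}$ for every $W\ne X$, and $|XW|\ge P+w_t$ for $W\in L_{t-1}$. Lemma 3 therefore gives
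$$(1-p(X))(P-w_{t+1})+w_t\,p(L_{t-1})\ \le\ \left(1+\tfrac\epsilon2\right)(P+2w_{t+1}).$$

The first term on the left is at least $P-w_{t+1}-1$. Since $2w_{t+1}\le P$ and $\epsilon P\le1$, the right side is at most $P+2w_{t+1}+1$. Hence
$$p(L_{t-1})\le\frac{3w_{t+1}+2}{w_t}\le\frac5q=\frac1{2H}.$$

This holds for $t=1,\dots,H$, so $p(L_H)\ge1/2$, and (10) gives $\mu\ge H+1$. The remaining statements follow by taking $H$ as large as $\epsilon$ permits. ∎

A *maximal lottery* is a distribution $p$ with $\sum_W p(W)(|WZ|-|ZW|)\ge0$ for every $Z$. In every consistent metric, its expected total cost is at most 3 times the total cost of any alternative [6]. Theorem 9 thus shows that maximal lotteries have unbounded median distortion. They can, however, be repaired at an arbitrarily small cost in the sum, so 3 is exactly the threshold for pairwise mechanisms.

**Theorem 10.** *For every positive integer $H$, some pairwise mechanism has sum distortion at most $3+6/H$ and median distortion at most $H+6$.*

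*Proof.* Draw an arc from $V$ to $Z$ whenever $Z$ does not defeat $V$. This digraph contains a tournament, so some alternative $R$ reaches every alternative in at most two steps. Let $M_t$ be the set of alternatives that reach $R$ in at most $t$ steps. The mechanism chooses $t$ uniformly from $\{1,\dots,H\}$ and returns a maximal lottery of the profile restricted to $M_t$. All of these choices can be made from the pairwise counts.

For the sum, let $X$ be optimal. We use the fact that $\mathrm{SC}(V)\le3\,\mathrm{SC}(X)$ whenever $V$ defeats $X$ [2].

- If $X\in M_t$, the maximal lottery has expected cost at most $3\,\mathrm{SC}(X)$.
- If $X\notin M_{t+1}$, every member of $M_t$ defeats $X$, and the same bound holds.
- If $X\in M_{t+1}\setminus M_t$, then $R$ defeats $X$. The expected cost is at most $3\,\mathrm{SC}(R)\le9\,\mathrm{SC}(X)$.

The last case occurs for at most one $t$, so the sum distortion is at most $3+6/H$.

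For the median, each $V\in M_t$ reaches the median-optimal alternative $X$ in at most $t+2$ steps. Parts (d) and (a) of Lemma 1 give $\mathrm{med}(V)\le(2t+5)\,\mathrm{med}(X)$. The average of $2t+5$ over $t$ is $H+6$. ∎

## 5 Conclusion

The two general guarantees of Anshelevich and Postl, 3 for the sum and 4 for the median, cannot be combined in one mechanism. With access to individual rankings the loss is small: the best median distortion compatible with sum distortion 3 lies between $45/11$ and $21/5$. With only pairwise counts the loss is unbounded.

We have not determined the exact trade-off. Besides the gap between $45/11$ and $21/5$, the best sum distortion compatible with median distortion 4 is known only to lie between $10/3$ and 4. For pairwise mechanisms, Theorems 9 and 10 leave open how quickly the median distortion must grow as the sum distortion approaches 3.
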